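\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ei}{e_{\mathrm{init}}}
\newcommand{\et}{e_{\mathrm{term}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Acceleration of Langevin Sampling\\ on Compact Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
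\maketitle

\begin{abstract}
A metric graph is a network of intervals joined at vertices. Many diffusions on it sample the same target density, and they differ by a steady flow around its cycles. We determine how much such a flow can speed up convergence.

We first consider any nondegenerate diffusion on a compact metric graph with regular coefficients and standard vertex conditions. Its inverse spectral gap equals a \emph{winding time}, given by the shortest vector of a lattice, up to an absolute constant times the maximal hitting time.

We then fix a bridgeless graph, a diffusion coefficient and a positive $C^1$ target. Among flows of strength at most $A$, the least $L^2$ relaxation time has order $A^{-\nu/(\nu+1)}$. Here $\nu$ is the largest value of cycle rank plus number of components over proper bridgeless subgraphs without isolated vertices. When the graph has cycle rank $\beta\ge2$, a random flow with two speeds attains this order, and no amplification of a fixed flow does. For a fixed flow that vanishes on no edge, the gap grows at most like $A^{1-1/\beta}$, and the sharp constant is set by the densest lattice packing of spheres in dimension $\beta$.
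\end{abstract}

\section{Introduction}

Metric graphs model transport through blood vessels, dendrites and other thin branching structures. A diffusion on such a graph follows a one-dimensional SDE on each edge and picks an edge at random at each vertex \cite{FS}. Dwaraknath and Ying \cite{DY} gave a timestep splitting scheme for these processes. They used it to sample with Langevin dynamics and to follow a tracer carried by blood flow, and they listed non-asymptotic convergence rates as an open direction.

Their two applications can be combined, because adding a circulating flow to a Langevin diffusion preserves its invariant density. This raises two questions that precede any choice of discretization. How fast does a given diffusion on a metric graph converge? Which diffusion converges fastest to a given target?

For diffusion without flow there is a developed theory of spectral gaps on metric graphs \cite{BKKM,Plumer}. On manifolds, a flow is known never to hurt \cite{HHS}, and the limit of a strong fixed flow has been characterized \cite{CKRZ,FHPS,SW}. Quantitative limits are known for particular classes, such as steady two-dimensional flows \cite{BCM}. On networks, the long-time behavior of pure transport depends on whether the cycle times are commensurable \cite{MS}.

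The closest quantitative results that we know are discrete. Gerencs\'er \cite{Ger} showed that drift does not improve the order of the mixing time on a cycle. Feng and Gerencs\'er \cite{FG} obtained the mixing exponent $(k+2)/(k+1)$ for a biased walk on a cycle with $k$ random chords. This corresponds to our fixed-flow exponent $1-1/\beta$ with $\beta=k+1$. Diophantine approximation also governs the walks on tori studied by Chatterjee \cite{Cha}.

In this work we answer both questions for every compact metric graph, up to constants that depend on the graph, the target and the diffusion coefficient. The guiding idea is that a particle in a fast flow behaves like a clock. It remembers its initial phase for as long as some nontrivial integer combination of its winding numbers remains predictable. The best flow destroys all such clocks, and to do so it must run much more slowly than allowed on some edges.

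\subsection{Outline}
Section~\ref{sec:contrib} lists the results and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the theorems and Section~\ref{sec:examples} works through examples. The proofs are in Appendix~\ref{app}.

\subsection{Contributions}\label{sec:contrib}
All results concern the diffusions of Definition~\ref{def:diff}. After the first item, the graph, target and diffusion coefficient are fixed.
\begin{itemize}
\item Theorem~\ref{thm:wind} bounds the $L^2$ decay of every such diffusion from both sides, with absolute constants, in terms of its winding time and maximal hitting time.
\item Theorem~\ref{thm:explicit} gives the order of the relaxation time, uniformly over all flows, through an explicit quadratic form in $\beta$ integer variables.
\item Theorem~\ref{thm:opt} finds the optimal order $A^{-\nu/(\nu+1)}$ on every bridgeless graph. For $\beta\ge2$, Algorithm~\ref{alg} attains it. A bridge rules out any unbounded speedup.
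\item Theorem~\ref{thm:fixed} treats amplification of a fixed nowhere-zero flow when $\beta\ge2$. It gives the sharp constant, and a limit law for the gap when the flow is random.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Metric Graphs}
Let $\G$ be a connected graph with vertex set $V$ and a finite nonempty edge set $E$. Loops and parallel edges are allowed. Each edge is an interval $[0,l_e]$ of finite length, oriented from $\ei$ to $\et$. The \emph{cycle rank} is $\beta=|E|-|V|+1$. A \emph{bridge} is an edge that lies on no cycle. For $\phi\in\R^V$ put $\nabla_e\phi=\phi(\et)-\phi(\ei)$.

\begin{definition}[Flows and Winding Classes]
A \emph{flow} is a vector $J\in\R^E$ with $J\cdot\nabla\phi=0$ for all $\phi$. We write $J_{\min}=\min_e|J_e|$ and $J_{\max}=\max_e|J_e|$. The lattice of \emph{winding classes} is $\Lambda=\Z^E/\nabla\Z^V$. It has rank $\beta$ and sits in $\Lambda_\R=\R^E/\nabla\R^V$, the dual of the space of flows.
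\end{definition}
A class is zero exactly when its signed sum around every cycle is zero.

\subsection{Langevin Diffusions on Metric Graphs}
\begin{definition}[Diffusion]\label{def:diff}
A \emph{diffusion} on $\G$ has generator $\gen f=\frac12\sigma^2f''+\mu f'$ on the edges. It acts on continuous functions that satisfy the standard condition $\sum_e b_{ve}\partial_ef(v)=0$ at each vertex, where the sum is over the edge ends at $v$ and $\partial_e$ differentiates away from $v$. On each closed edge, $\sigma$ is positive and $C^1$ and $\mu$ is continuous. All jump probabilities $b_{ve}$ are positive.
\end{definition}

\begin{proposition}[All samplers of a target]\label{prop:param}
Every diffusion has a unique invariant probability density $\rho$, which is positive and $C^1$ on each closed edge. Given $\sigma$ and any such $\rho$, put $a=\sigma^2\rho/2$. The diffusions with coefficient $\sigma$ and invariant density $\rho$ are exactly those with
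\begin{equation}\label{eq:param}
\mu=\frac{a'+J_e}{\rho}\ \text{ on each edge }e,\qquad b_{ve}\propto a_e(v),
\end{equation}
for some flow $J$.
\end{proposition}

The choice $J=0$ is reversible Langevin dynamics. For fixed $\rho$, the number $J_{\max}$ is comparable to any norm of the added drift.

Let $P_t=e^{t\gen}$, and let $\|P_t\|$ be its norm on the mean-zero functions in $L^2(\rho)$. We study
\[
\trel=\inf\{t:\|P_t\|\le 1/e\},\qquad
\gap=\inf\{-\re z: z\ne0\text{ an eigenvalue of }\gen\}.
\]
Let $k_z(x)$ be the expected time to hit $z$ from $x$. The \emph{maximal hitting time} is $H=\sup_{x,z\in\G}k_z(x)$.

\subsubsection{Mass Coordinates}
From now on we use the coordinate $dy=\rho\,dx$ on each edge. The target becomes Lebesgue measure, edge $e$ has length $m_e$ with $\sum_em_e=1$, and
\[
\gen f=(\alpha f')'+J_ef',\qquad \alpha=\sigma^2\rho^2/2 .
\]
Let $W$ be the space of continuous functions on $\G$ with a square-integrable weak derivative. A \emph{form} is a square-integrable function $\xi$ on the oriented edges. We give it the norm $\|\xi\|_\alpha^2=\int\alpha|\xi|^2$ and define a functional $\M\xi$ by
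\[
\langle\M\xi,g\rangle=\int(-\alpha\xi g'+J\xi g)\,dy,\qquad g\in W.
\]
If $\xi$ is $C^1$ on each edge, then $\M\xi$ is a measure. Its density is $(\alpha\xi)'+J\xi$, and its atom at $v$ is
\begin{equation}\label{eq:atom}
\sum_{\ei=v}(\alpha\xi)_e(0)-\sum_{\et=v}(\alpha\xi)_e(m_e).
\end{equation}
We extend the generator to $W$ by $\gen f=\M f'$. Its $L^2$ domain consists of those $f\in W$ with $\gen f\in L^2$. For $f\in W$, the definition gives
\begin{equation}\label{eq:rules}
\langle\gen f,1\rangle=0,\qquad
-\re\langle\gen f,\bar f\rangle=\|f'\|_\alpha^2,\qquad
\M(f\xi)=f\M\xi+\alpha f'\xi .
\end{equation}

\section{Convergence Rates from Winding Numbers}\label{sec:main}

A real form $\xi$ has \emph{class} $n\in\Lambda_\R$ if the vector $(\int_e\xi)_e$ represents $2\pi n$. The class lies in $\Lambda$ exactly when $\xi$ is the derivative of a continuous phase $\theta:\G\to\R/2\pi\Z$. Each class contains exactly one form $\vartheta_n$ for which $\M\vartheta_n$ is a constant (Lemma~\ref{lem:green}).

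\begin{definition}[Winding Time]
The \emph{winding diffusivity} is the positive definite quadratic form $D(n)=\|\vartheta_n\|_\alpha^2$. The \emph{winding time} is
\[
T=\Big(\min_{n\in\Lambda\setminus\{0\}}D(n)\Big)^{-1},
\]
with $T=0$ if $\G$ is a tree.
\end{definition}

To interpret $D$, add $\pm n_e$ to a counter $N_t$ whenever the particle traverses $e$, with the sign given by the direction. It\^o's formula gives $D(n)=2\pi^2\lim_t\operatorname{Var}(N_t)/t$. The forms $\vartheta_n$ are analogues of the modified harmonic forms used for walks on crystal lattices \cite{IKK}, and of the mean-return-time phase of a noisy oscillator \cite{CLT}.

A reversible chain relaxes within its maximal hitting time \cite{AF}. This fails in the presence of a flow, and the winding time accounts for the whole discrepancy.

\begin{theorem}[Relaxation time is winding time, up to hitting time]\label{thm:wind}
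There is an absolute constant $C$ such that every diffusion on every compact metric graph satisfies
\[
\Big|\frac1{\gap}-T\Big|\le CH,\qquad
\|P_t\|\le e^{\pi/2}\exp\Big(-\frac{t}{T+CH}\Big)\quad(t\ge0).
\]
If $T>CH$, then also $\|P_t\|\ge\exp(-t/(T-CH))$. In particular, $T-CH\le\trel\le3(T+CH)$.
\end{theorem}

\subsection{An Explicit Rate for Every Flow}
We now fix $\G$, $\sigma$ and $\rho$. Constants, including those implicit in $\asymp$, may depend on these data but not on $J$.

Suppose that $J$ is nowhere zero, and orient the edges so that every $J_e>0$. The transit times $\tau_e=m_e/J_e$ satisfy $J\cdot\tau=1$. Given $n\in\Lambda_\R$, put $\omega=2\pi J\cdot n$. The class $2\pi n-\omega\tau$ has a unique representative $\delta\in\R^E$ with
\begin{equation}\label{eq:balance}
\sum_{\ei=v}J_e\delta_e=0\qquad\text{for all }v\in V
\end{equation}
(see Appendix~\ref{app:explicit}). Define
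\begin{equation}\label{eq:q}
q_J(n)=S(J)\,\omega^2+\frac12\sum_eJ_e\delta_e^2,\qquad S(J)=\sum_e\frac1{J_e^2}\int_e\alpha .
\end{equation}
The first term is the damping of a wave of frequency $\omega$ inside the edges. The second is the loss from phase mismatch at the vertices.

Let $J_v=\sum_{\ei=v}J_e$. Let $Z(J)$ be the sum of $\prod_{e\in\mathcal T}J_e$ over the spanning trees $\mathcal T$ directed toward a fixed root.

\begin{theorem}[Explicit rate]\label{thm:explicit}
\leavevmode
\begin{enumerate}
\item[(i)] If $J_{\min}\ge1$, then $H\le C/J_{\min}$ and $\big|\sqrt{D}-\sqrt{q_J}\big|\le CJ_{\min}^{-1/2}\sqrt{q_J}$.
\item[(ii)] For nowhere-zero $J$, the determinant of $q_J$ in a basis of $\Lambda$ is
\[
\det q_J=(2\pi)^{2\beta}\,2^{1-\beta}\,S(J)\,\frac{\prod_eJ_e\prod_vJ_v}{Z(J)^2}.
\]
\item[(iii)] Uniformly over all flows,
\[
\frac1{\trel}\asymp1+\min\Big\{J_{\min},\ \min_{n\in\Lambda\setminus\{0\}}q_J(n)\Big\},
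\]
where the right side is read as $1$ if $J_{\min}=0$.
\end{enumerate}
\end{theorem}

\subsection{The Optimal Flow}

\begin{definition}[The Invariant $\nu$]
Let $\G$ be bridgeless. Consider families $\G_1,\dots,\G_k$ of vertex-disjoint, connected, bridgeless subgraphs, each containing an edge and none equal to $\G$. Let $\beta_i$ be the cycle rank of $\G_i$. Then
\[
\nu=\max\sum_{i=1}^k(\beta_i+1),
\]
where the maximum is over all such families, including the empty one.
\end{definition}

A circle has $\nu=0$. If $\beta\ge2$, then $\beta\le\nu\le2\beta-2$. Moreover $\nu=\beta$ unless some cut of at most three edges has a cycle on each side (Appendix~\ref{app:nu}).

\begin{algorithm}[h]
\caption{Random Two-Speed Flow}\label{alg}
\begin{algorithmic}[1]
\Require A bridgeless graph with $\beta\ge2$ and a family $\G_1,\dots,\G_k$ attaining $\nu$. A nowhere-zero flow $w$ on $\G$. For each $i$, a closed ball $B_i$ of positive radius consisting of nowhere-zero flows on $\G_i$. All these flows have entries in $[-\frac12,\frac12]$ and are chosen independently of $A$.
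\Procedure{Two-Speed-Flow}{$A$}
\State Sample $j_i$ uniformly from $B_i$, independently for $i=1,\dots,k$.
\State $J\gets A(j_1+\dots+j_k)+A^{\nu/(\nu+1)}w$.
\State \Return the drift and jump probabilities \eqref{eq:param}.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal acceleration]\label{thm:opt}
If $\G$ has a bridge, then $\trel\asymp1$ for all flows. If $\G$ is bridgeless, then
\[
\inf_{J_{\max}\le A}\trel\ \asymp\ A^{-\nu/(\nu+1)}\qquad(A\ge1).
\]
If moreover $\beta\ge2$ and $A$ is large enough, then for each $\eps\in(0,1)$ Algorithm~\ref{alg} gives $\trel\le C\eps^{-2}A^{-\nu/(\nu+1)}$ with probability at least $1-C\eps$. Here $C$ may also depend on $w$ and the $B_i$.
\end{theorem}

The exponent comes from a count of resonances. Give the slow edges flux of order $\lambda$. They damp every frequency above $\lambda^{3/2}$, which leaves about $\lambda^{1/2}$ frequency windows of width $\lambda$. A long-lived wave must resonate in all the fast components at once, and $\G_i$ resonates in a given window with probability about $(\lambda/A)^{(\beta_i+1)/2}$. So no wave survives when $\lambda^{1/2}(\lambda/A)^{\nu/2}\ll1$. The theorem shows that intermediate speeds cannot improve on this.

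\begin{corollary}[Arbitrary starting point]\label{cor:tv}
Let $\tmix$ be the first time at which the law from every starting point is within total variation distance $1/4$ of $\rho$. If $\G$ is bridgeless and $A\ge2$, then
\[
cA^{-\nu/(\nu+1)}\le\inf_{J_{\max}\le A}\tmix\le CA^{-\nu/(\nu+1)}\log A .
\]
\end{corollary}

\subsection{Amplifying a Fixed Flow}
The usual way to accelerate a diffusion is to take $J=Aj$ with $j$ fixed. Let $\gamma_\beta$ be Hermite's constant, the largest possible squared length of a shortest nonzero vector in a lattice of covolume one in $\R^\beta$. It determines the density of the best lattice sphere packing.

\begin{theorem}[Sharp constant and limit law for a fixed flow]\label{thm:fixed}
Let $\G$ be bridgeless with $\beta\ge2$. For a nowhere-zero flow $j$ put
\[
R_A(j)=\frac{\gap(Aj)}{(\det q_j)^{1/\beta}A^{1-1/\beta}} .
\]
\begin{enumerate}
\item[(i)] For every such $j$ we have $\limsup_{A\to\infty}R_A(j)\le\gamma_\beta$. Equality holds for almost every $j$.
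\item[(ii)] If $j$ is random with a density on the space of flows, then $R_A(j)$ converges in law to the squared length of a shortest nonzero vector in a Haar-random lattice of covolume one in $\R^\beta$.
\end{enumerate}
\end{theorem}

Since $\trel\ge1/\gap$ and $1-1/\beta<\nu/(\nu+1)$, a fixed flow always loses a power of $A$. Part (ii) uses equidistribution in the space of lattices, as Marklof and Str\"ombergsson \cite{MaSt} did for diameters of circulant graphs.

\section{Examples}\label{sec:examples}

\subsection{The figure eight}
Take two loops of mass $1/2$ at one vertex, with $\alpha=1$. Then
\[
q_J(n)=2\pi^2\Big(\frac1{J_1^2}+\frac1{J_2^2}\Big)(n_1J_1+n_2J_2)^2+\frac{\pi^2}2\Big(\frac1{J_1}+\frac1{J_2}\Big)(n_1J_1-n_2J_2)^2 .
\]
For $J=(A,A)$ we have $q_J(1,1)=16\pi^2$, so the relaxation rate stays bounded. For $J=(A,A/\sqrt2)$ we have $q_J(n)\asymp|n|^2+A(\sqrt2n_1-n_2)^2$, so the rate has order $A^{1/2}$. For $J=(A,A^{2/3})$, considering $n_1=0$ and $n_1\ne0$ separately gives the optimal order $A^{2/3}$. Thus slowing one loop makes the sampler faster.

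\subsection{The cycle rank does not determine the exponent}
The table lists the exponent of $A$ in the best relaxation rate.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Graph & $\beta$ & $\nu$ & Fixed flow & Optimal flow\\
\midrule
Circle & 1 & 0 & $0$ & $0$\\
Figure eight & 2 & 2 & $1/2$ & $2/3$\\
Complete graph $K_4$ & 3 & 3 & $2/3$ & $3/4$\\
Two loops joined by two parallel edges & 3 & 4 & $2/3$ & $4/5$\\
$k$-cycle with a loop at each vertex & $k+1$ & $2k$ & $k/(k+1)$ & $2k/(2k+1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion, Limitations and Future Work}
We reduced the relaxation of a diffusion on a compact metric graph to a hitting time and a shortest lattice vector. For fixed graph, target and diffusion coefficient, this gives the order of the relaxation time for every flow and identifies an optimal flow.

The results concern the continuous process on a closed network, and they do not bound discretization error. They also do not promise a cheaper simulation. The stationary particle traverses edge $e$ at rate at least $|J_e|$. So on a bridgeless graph, one relaxation time contains on average at least $cJ_{\max}^{1/(\nu+1)}$ traversals when $J_{\max}\ge1$, and a scheme that resolves every vertex crossing must pay for them.

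Only Theorem~\ref{thm:wind} has constants independent of the graph, and on a large network with moderate flow its hitting-time term can dominate. The dependence of the other constants on the graph remains open. So do the sharp constant in Theorem~\ref{thm:opt} and the need for the logarithm in Corollary~\ref{cor:tv}.

\appendix
\section{Proofs of Theorems}\label{app}

We identify an integrable function with the measure that has it as density. For a measure $r$, we write $\|r\|$ for its total variation norm.

\subsection{All Samplers of a Target}
\begin{proof}[Proof of Proposition~\ref{prop:param}]
Here we use the original coordinate $x$. If \eqref{eq:param} holds, then $\rho\gen f=(af')'+Jf'$. This integrates to zero for $f$ in the domain, so $\rho$ is invariant.

Conversely, take any diffusion and put $p(x)=\exp\int_0^x2\mu/\sigma^2$ on each edge. The first equation in \eqref{eq:param} reads $(a/p)'=-J_e/p$. For $z\in(0,\infty)^V$, solve it for $(a,J_e)$ with end values $a_e(v)=b_{ve}z_v$. Then $a>0$, because $a/p$ is monotone. Also $J_e=c_e^+z_{\ei}-c_e^-z_{\et}$, with $c_e^\pm>0$ independent of $z$.

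Hence $J$ is a flow exactly when $z$ is invariant for the irreducible chain on $V$ with rates $c_e^\pm$. Such a positive $z$ exists. After normalization, $\rho=2a/\sigma^2$ is an invariant density and \eqref{eq:param} holds. The invariant law is unique because every point is hit from every other.
\end{proof}

\subsection{The Poisson Equation}
The next lemma adapts the classical expression of the fundamental matrix through hitting times \cite{AF}. For a finite complex measure $r$ on $\G$, put $Kr(x)=\int k_z(x)\,r(dz)$.

\begin{lemma}\label{lem:green}
\leavevmode
\begin{enumerate}
\item[(a)] $Kr\in W$, $\gen Kr=r-r(\G)$, and $\|(Kr)'\|_\alpha\le\sqrt H\|r\|$.
\item[(b)] If $h\in W$ is real and $\gen h$ is a measure, then $\osc h\le H\|\gen h\|$ and $\|h'\|_\alpha\le\sqrt H\|\gen h\|$.
\item[(c)] The form $\vartheta_n$ exists and is unique. If $\xi$ has class $n$ and $\M\xi$ is a real constant plus a measure $r$, then $\|\xi-\vartheta_n\|_\alpha\le\sqrt H\|r\|$.
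\end{enumerate}
\end{lemma}

\begin{proof}
By Dynkin's formula, $k_z$ is the element of $W$ that vanishes at $z$ and solves $\gen k_z=-1$ away from $z$. Since $\langle\gen k_z,1\rangle=0$, we get $\langle\gen k_z,g\rangle=g(z)-\int g$ for all $g\in W$. Taking $g=k_z$ gives
\begin{equation}\label{eq:kz}
\|k_z'\|_\alpha^2=\int k_z\le H .
\end{equation}
Integration against $r(dz)$ proves (a).

By \eqref{eq:rules}, $\gen h$ has total mass zero and the kernel of $\gen$ consists of the constants. So $h-K\gen h$ is constant. Since $0\le k_z\le H$, part (b) follows.

In (c), the form $\xi-(Kr)'$ has class $n$ and its image under $\M$ is constant. This gives the estimate. It also gives existence, on taking $\xi$ constant on each edge. Two solutions differ by some $h'$ with $\gen h$ constant. That constant is zero, so $h'=0$.
\end{proof}

\subsection{Relaxation Time is Winding Time}
\begin{proof}[Proof of Theorem~\ref{thm:wind}]
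All constants in this proof are absolute.

\emph{Upper bound.} We use Wei's form of the Gearhart--Pr\"uss theorem \cite{Wei}. If $\gen$ generates a contraction semigroup on a Hilbert space, then $\|e^{t\gen}\|\le e^{\pi/2-t\Psi}$, where $\Psi$ is the infimum of $\|(\gen-i\omega)f\|$ over $\omega\in\R$ and unit vectors $f$ in the domain.

Take a mean-zero $f$ in the domain with $\|f\|_2=1$, and put
\[
g=(\gen-i\omega)f,\qquad \lambda=\|g\|_2,\qquad \eps=H\lambda .
\]
We must show $1/\lambda\le T+CH$. We may assume that $\eps$ is below a small absolute constant, since otherwise $1/\lambda\le CH$.

By \eqref{eq:rules}, $0<\|f'\|_\alpha^2=-\re\int g\bar f\le\lambda$, and
\[
\gen|f|^2=2\re(g\bar f)+2\alpha|f'|^2 .
\]
This has norm at most $4\lambda$. Lemma~\ref{lem:green}(b) gives $\big||f|^2-1\big|\le4\eps$ everywhere. We can therefore write $f=e^{h+i\theta}$, with $h\in W$ real and $\theta$ a continuous phase. Let $n\in\Lambda$ be the class of $\theta'$. The product rule gives
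\[
\gen h+i\M\theta'=\M(f'/f)=i\omega+g/f-\alpha(h'+i\theta')^2 .
\]
The real part shows $\|\gen h\|\le C\lambda$, so $\|h'\|_\alpha\le C\sqrt{\eps\lambda}$. The imaginary part reads
\[
\M\theta'=\omega+r,\qquad r=\im(g/f)-2\alpha h'\theta' .
\]

Define $s\in[0,1]$ by $\|\im(g\bar f/|f|)\|_2=s\lambda$. The real part of $g\bar f/|f|$ has norm $\lambda\sqrt{1-s^2}$, so Cauchy--Schwarz gives $\|f'\|_\alpha^2\le\lambda\sqrt{1-s^2}$. Hence
\[
\|\theta'\|_\alpha\le\sqrt\lambda\,(1-s^2/4+C\eps),\qquad \|r\|\le C\lambda(s+\sqrt\eps).
\]
By Lemma~\ref{lem:green}(c),
\[
\sqrt{D(n)}\le\sqrt\lambda\,\big(1-s^2/4+Cs\sqrt\eps+C\eps\big)\le\sqrt\lambda\,(1+C\eps).
\]

Suppose $n=0$. Then $\theta$ lifts to a real function in $W$. Since $\gen\theta=\omega+r$ has total mass zero, $|\omega|\le\|r\|$, and so $\osc\theta\le C\eps$. This contradicts $\int f=0$. Thus $n\ne0$, and
\[
T\ge\frac1{\lambda(1+C\eps)}\ge\frac1\lambda-CH .
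\]
This proves the upper bound on $\|P_t\|$, and with it $1/\gap\le T+CH$.

\emph{Lower bound.} Let $n$ be a minimizing class. Write $\vartheta=\vartheta_n=\theta'$, $\M\vartheta=\omega$ and $D=1/T$. Put $\eps=HD$. We may assume $\eps$ is small, since otherwise $T\le CH$.

For a complex form $\xi$, put $r_\xi=-\alpha(\xi+i\vartheta)^2$. On the ball $\|\xi\|_\alpha\le\sqrt D$, Lemma~\ref{lem:green}(a) shows that the map $\xi\mapsto(Kr_\xi)'$ has values of norm at most $4\sqrt{\eps D}$ and Lipschitz constant at most $4\sqrt\eps$. So it has a fixed point $\xi=h'$, where $h=Kr$ and $r=r_\xi$. The function $f=e^{h+i\theta}$ then satisfies
\[
\gen f=f\big(\gen h+i\omega+\alpha(h'+i\vartheta)^2\big)=\Big(i\omega-\int r\Big)f .
\]

Write $\xi=\xi_1+i\xi_2$, so that
\[
r=\alpha\big((\vartheta+\xi_2)^2-\xi_1^2\big)-2i\alpha\xi_1(\vartheta+\xi_2).
\]
We know $\|\xi_1\|_\alpha\le4\sqrt{\eps D}$. As $K$ has a real kernel, $\|\xi_2\|_\alpha\le\sqrt H\|\im r\|\le16\eps\sqrt D$. Therefore $\re\int r=D(1+O(\eps))$.

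The eigenvalue is thus nonzero, and $1/\gap\ge T(1-C\eps)=T-CH$. Eigenfunctions for nonzero eigenvalues have mean zero, so $\|P_t\|\ge e^{-t\gap}$. This gives the remaining claims.
\end{proof}

\subsection{The Explicit Rate}\label{app:explicit}
For $\xi\in\R^E$ put $(N\xi)_v=\sum_{\ei=v}J_e\xi_e$. The matrix $Q=N\nabla$ is the generator of a Markov chain on $V$. Because $J$ is a positive flow, this chain is irreducible and the columns of $Q$ sum to zero. So $Q$ has the constants as its kernel and the vectors of sum zero as its range. Since $J\cdot(2\pi n-\omega\tau)=0$, the representative $\delta$ in \eqref{eq:balance} exists and is unique.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
\emph{Part (i): the hitting time.} Fix $z$ and write $k=k_z$. The ranges of $k$ on the edges cover $[0,\max k]$. So on some edge $e$, the range contains an interval $I$ of length $L=\max k/|E|$.

On $e$, the derivative of $\alpha k'+J_ek$ is a measure of norm at most $2$. Hence $|\alpha k'|\ge J_e|k-c_0|-2$ for some constant $c_0$. By \eqref{eq:kz} and a change of variables,
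\[
|E|L\ge\int_e|\alpha k'|\,|k'|\ge\int_I\big(J_e|s-c_0|-2\big)_+ds\ge\frac{J_eL^2}4-2L .
\]
Thus $H\le4|E|(|E|+2)/J_{\min}$.

\emph{Part (i): the quadratic form.} On edge $e$ put $s(y)=\int_0^y1/\alpha$ and
\[
\ell_e(y)=\frac{J_e}{\alpha(y)}\,\frac{e^{-J_es(y)}}{1-e^{-J_es(m_e)}},\qquad
\kappa_e=\frac{J_e}{e^{J_es(m_e)}-1}\le C .
\]
Then $\int_e\ell_e=1$ and $(\alpha\ell_e)'+J_e\ell_e=0$. The function $\alpha\ell_e$ equals $J_e+\kappa_e$ at $0$ and $\kappa_e$ at $m_e$. It follows that $\int_e\alpha\ell_e^2=J_e/2+\kappa_e$.

Let $\xi$ be the form equal to $\omega/J_e+\delta_e\ell_e$ on $e$. It has class $n$. Writing $q=q_J(n)$, we have $|\omega|/J_e\le C\sqrt q$ and $|\delta_e|\le\sqrt{2q/J_e}$. Therefore
\[
\|\xi\|_\alpha^2=q+\sum_e\Big(\kappa_e\delta_e^2+\frac{2\omega\delta_e}{J_e}\int_e\alpha\ell_e\Big)=q\big(1+O(J_{\min}^{-1/2})\big).
\]
The measure $\M\xi-\omega$ has density $\omega\alpha'/J_e$. In its atoms \eqref{eq:atom}, the terms $J_e\delta_e$ cancel by \eqref{eq:balance}, and the other terms are $O(\sqrt q)$. Lemma~\ref{lem:green}(c) gives $\|\xi-\vartheta_n\|_\alpha\le C\sqrt{Hq}$, which proves (i).

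\emph{Part (ii).} Fix a root $o$. Every $\xi\in\R^E$ is uniquely $\delta+\omega\tau+\nabla\phi$ with $N\delta=0$ and $\phi(o)=0$. Put $q_0=\omega^2+\sum_eJ_e\delta_e^2$, which depends only on the class of $\xi$. Consider two quadratic forms on $\R^E$:
\[
F_1=q_0+\sum_{v\ne o}\phi(v)^2,\qquad
F_2=\sum_eJ_e\delta_e^2+\sum_v\frac{(N\xi)_v^2}{J_v}.
\]
We compare their determinants in three steps.

First, $\nabla$ maps $\Z^{V\setminus\{o\}}$ bijectively onto the kernel of $\Z^E\to\Lambda$. Integrating $e^{-F_1}$ along the fibers of $\R^E\to\Lambda_\R$ therefore gives $\det F_1=\det q_0$.

Second, $F_2$ and $\sum_eJ_e\xi_e^2$ agree on $\ker N$. They also have the same minimum on each fiber of $N$, namely $\sum_v(N\xi)_v^2/J_v$. Hence $\det F_2=\prod_eJ_e$.

Third, the map $(\omega,\phi)\mapsto N\xi=\omega N\tau+Q\phi$ has determinant $\pm Z(J)$. Indeed, adding all other rows to row $o$ turns that row into $(1,0,\dots,0)$, and the matrix-tree theorem applies to the remaining minor. So $\det F_2=\det F_1\cdot Z(J)^2/\prod_vJ_v$.

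Together these give $\det q_0=\prod_eJ_e\prod_vJ_v/Z(J)^2$. To pass to $q_J$, set $\xi=2\pi n$, multiply $\omega^2$ by $S(J)$, and halve the form on the $(\beta-1)$-dimensional space $\ker N$.

\emph{Part (iii).} The Poincar\'e inequality on $\G$ and \eqref{eq:rules} give $\trel\le C$ for all $J$. Let $f$ be a fixed nonzero smooth function of mean zero, supported inside an edge with $|J_e|=J_{\min}$. Then
\[
\|P_tf-f\|_2\le t\|\gen f\|_2\le Ct(1+J_{\min})\|f\|_2 ,
\]
so $\trel\ge c/(1+J_{\min})$. These two bounds settle the case of bounded $J_{\min}$.

For large $J_{\min}$, part (i) gives $D\asymp q_J$ and $H\le C/J_{\min}\le C'\trel$. Theorem~\ref{thm:wind} then yields $\trel\asymp T+1/J_{\min}$. Together with $\trel\le C$, this is (iii).
\end{proof}

\subsection{Bounds on the Invariant $\nu$}\label{app:nu}
Let $\G$ be bridgeless with $\beta\ge2$. Deleting the last ear of an ear decomposition leaves a connected bridgeless subgraph of cycle rank $\beta-1$. Hence $\nu\ge\beta$. Every admissible family omits an edge, and that edge lies on a cycle. So $k\le\sum_i\beta_i\le\beta-1$, and $\nu\le2\beta-2$.

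Suppose that no cut of at most three edges has a cycle on each side. A family with $k=1$ has value at most $\beta$. If $k\ge2$, contract each $\G_i$ to a vertex. These $k$ vertices have degree at least four, and all others have degree at least two. So the contracted graph has cycle rank at least $k+1$. That rank equals $\beta-\sum_i\beta_i$, so the family has value less than $\beta$. Thus $\nu=\beta$.

\subsection{Optimal Acceleration}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Every flow vanishes on a bridge, so the first claim follows from Theorem~\ref{thm:explicit}(iii). Let $\G$ be bridgeless.

\emph{No flow is faster.} Let $J_{\max}\le A$ and put $\lambda=1/\trel$. We may assume that $\lambda$ exceeds a large constant. Then $J$ is nowhere zero, and Theorem~\ref{thm:explicit}(iii) and Minkowski's theorem give
\begin{equation}\label{eq:mink}
\lambda\le CJ_{\min},\qquad \lambda^\beta\le C\det q_J .
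\end{equation}

We first bound $Z(J)$ from below. It is the determinant of $-Q$ with the root row and column deleted. The symmetric part of $-Q$ is half the Laplacian with conductances $J_e$. Adding a real antisymmetric matrix to a positive definite one cannot decrease its determinant. By Kirchhoff's theorem,
\[
Z(J)\ge2^{1-|V|}\prod_{e\in\mathcal T}J_e ,
\]
where $\mathcal T$ is an undirected spanning tree of maximum weight. Put $\hat J_v=\max_{e\ni v}J_e$. Theorem~\ref{thm:explicit}(ii) now gives
\[
\det q_J\le C\,J_{\min}^{-2}\,Y,\qquad Y=\frac{\prod_eJ_e\prod_v\hat J_v}{\prod_{e\in\mathcal T}J_e^2}.
\]

For $s\ge J_{\min}$, let $G_s$ consist of the edges with $J_e>s$ and their endpoints. Say it has $e_s$ edges, $v_s$ vertices and $k_s$ components. A maximum spanning tree has exactly $v_s-k_s$ edges in $G_s$. Counting the factors of $Y$ that exceed $s$ gives
\[
\log Y=(\beta+1)\log J_{\min}+\int_{J_{\min}}^{A}(e_s-v_s+2k_s)\,\frac{ds}s .
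\]
The graph $G_s$ omits a weakest edge. If it is bridgeless, its components form an admissible family whose value is the integrand. The integrand is then at most $\nu$.

If $G_s$ has a bridge $e$, then $e$ lies in a cut of $\G$ whose other edges have flux at most $s$. Conservation gives $s<J_e\le|E|s$. The set of such $s$ has $ds/s$-measure at most $|E|\log|E|$, and the integrand is bounded. Therefore
\[
\det q_J\le C\,J_{\min}^{\beta-1}(A/J_{\min})^\nu .
\]
We always have $\nu\ge\beta-1$. So \eqref{eq:mink} gives $\lambda^\beta\le CA^\nu\lambda^{\beta-1-\nu}$, that is, $\lambda\le CA^{\nu/(\nu+1)}$.

\emph{The two-speed flow attains the bound.} If $\beta=1$ or $A$ is bounded, the flow $J=0$ suffices. Otherwise we use Algorithm~\ref{alg}. Its inputs exist, because a generic flow on a bridgeless graph is nowhere zero. Now put
\[
\lambda=A^{\nu/(\nu+1)},\qquad \eta=\lambda/A,\qquad\text{so that }\lambda\eta^\nu=1 .
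\]
Call the edges of the $\G_i$ fast and the other edges slow. There is at least one edge of each kind. For large $A$, one fixed orientation makes all possible outputs positive. We have $J_{\max}\le A$, with $J_e\asymp A$ on fast edges and $J_e\asymp\lambda$ on slow edges. By Theorem~\ref{thm:explicit}(iii), it suffices to prove, for small $\eps$, that
\begin{equation}\label{eq:goal}
\mathbb P\big[q_J(n)\le\eps^2\lambda\text{ for some }n\in\Lambda\setminus\{0\}\big]\le C\eps .
\end{equation}

Let $u_i$ be the class of $A\tau$ on $\G_i$. As a function of $j_i$, it is the gradient of
\[
j\mapsto\sum_{e\in\G_i}m_e\log(j_e+\eta w_e)
\]
on the space of flows on $\G_i$. On $B_i$, the Hessian of this function lies between two negative multiples of the identity, uniformly for small $\eta$. So $j_i\mapsto u_i$ is uniformly bi-Lipschitz. The $u_i$ are independent and bounded, they have bounded densities, and $j_i\cdot u_i\ge c$.

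Suppose $n\ne0$ and $q_J(n)\le\eps^2\lambda$. By \eqref{eq:q},
\[
|\omega|\le C\eps\lambda^{3/2},\qquad |\delta_e|\le C\eps\text{ on slow edges},\qquad |\delta_e|\le C\eps\sqrt\eta\text{ on fast edges}.
\]
Sum \eqref{eq:balance} over the vertices of $\G_i$. An edge leaving one of these vertices either belongs to $\G_i$ or is slow. It follows that $|j_i\cdot\delta|\le C\eps\eta$. Let $n_i$ be the restriction of $n$ to $\G_i$, and put $s=\omega/(2\pi A)$. On $\G_i$, the vector $\delta/2\pi$ represents $n_i-su_i$. Thus
\begin{equation}\label{eq:res}
|s|\le C\eps\eta\sqrt\lambda,\qquad |n_i-su_i|\le C\eps\sqrt\eta,\qquad |j_i\cdot(n_i-su_i)|\le C\eps\eta .
\end{equation}

We claim that $|s|\ge s_0$ for a constant $s_0>0$. If $|s|$ is small enough, the second inequality forces the lattice point $n_1$ to be zero. The third then gives $|s|\le C\eps\eta$, so $|\omega|\le C\eps\lambda$. Every entry of $\delta+\omega\tau$ is then $O(\eps)$. This vector represents $2\pi n$, and the sums of $n$ around cycles are integers. For small $\eps$ we get $n=0$, a contradiction.

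Round $s$ toward zero to a multiple of $\eta$. There are at most $C\eps\sqrt\lambda$ possible rounded values, each with $|s|\ge s_0/2$. After rounding, \eqref{eq:res} still gives
\begin{equation}\label{eq:res2}
|n_i-su_i|\le C\sqrt\eta,\qquad |j_i\cdot(n_i-su_i)|\le C\eta .
\end{equation}

Fix a rounded value $s$ and an index $i$. At most $C|s|^{\beta_i}$ lattice points $n_i$ can satisfy \eqref{eq:res2} for some $j_i\in B_i$. Fix one, together with a flow $j^*$ for which it does. Every other such flow has $|j_i-j^*|\le C\sqrt\eta$ by the bi-Lipschitz bound. Hence it satisfies $|j^*\cdot(n_i-su_i)|\le C\eta$.

So $su_i$ lies in the intersection of a fixed ball of radius $C\sqrt\eta$ with a fixed slab of width $C\eta$. This set has volume at most $C\eta^{(\beta_i+1)/2}$, and $su_i$ has density at most $C|s|^{-\beta_i}$. Summing over $n_i$, we find that \eqref{eq:res2} has a solution with probability at most $C\eta^{(\beta_i+1)/2}$.

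These events are independent over $i$. A union bound over $s$ bounds the probability in \eqref{eq:goal} by $C\eps\sqrt\lambda\,\eta^{\nu/2}=C\eps$.
\end{proof}

\subsection{Arbitrary Starting Point}
\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Let $\Pi f=\int f$. At $t=4\tmix$, submultiplicativity shows that $P_t-\Pi$ has norm at most $2^{-4}$ on $L^\infty$. Its norm on $L^1$ is at most $2$. Interpolation gives $\|P_t\|\le2^{-3/2}<1/e$, so $\trel\le4\tmix$.

A real mean-zero $f\in W$ vanishes somewhere, so $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$. This implies the Nash inequality $\|f\|_2^6\le C\|f'\|_\alpha^2\|f\|_1^4$. Combine it with $L^1$ contraction and $\frac d{dt}\|P_tf\|_2^2=-2\|(P_tf)'\|_\alpha^2$. We get $\|P_t-\Pi\|_{1\to2}\le Ct^{-1/4}$, uniformly in $J$.

The adjoint semigroup has flow $-J$, so the same bound holds from $L^2$ to $L^\infty$. At time $(k+1)\trel$, the total variation distance is therefore at most $C\trel^{-1/4}e^{-k}$. Hence $\tmix\le C\trel\log(2+1/\trel)$. Theorem~\ref{thm:opt} now gives both bounds.
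\end{proof}

\subsection{Sharp Constant and Limit Law for a Fixed Flow}
We use the equidistribution of expanding horospheres \cite{KM} in the following form. For $x\in\R^{\beta-1}$ and $A>0$, define linear maps of $\R^{\beta-1}\times\R$ by
\[
U_x(z,t)=(z-tx,\,t),\qquad a_A(z,t)=\big(A^{1/(2\beta)}z,\ A^{-(\beta-1)/(2\beta)}t\big).
\]
If $x$ has an absolutely continuous law, then $a_AU_x\Z^\beta$ converges in law, as $A\to\infty$, to a Haar-random lattice of covolume one.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix a nowhere-zero $j$. By Theorem~\ref{thm:explicit}(ii), $\det q_{Aj}=A^{\beta-1}\det q_j$. Hence
\[
\min_{n\ne0}q_{Aj}(n)\le\gamma_\beta(\det q_j)^{1/\beta}A^{1-1/\beta}.
\]
Theorem~\ref{thm:explicit}(i) gives $H=O(1/A)$ and $D=(1+o(1))q_{Aj}$. So $H/T\to0$, and Theorem~\ref{thm:wind} yields
\begin{equation}\label{eq:gapq}
\gap(Aj)=(1+o(1))\min_{n\ne0}q_{Aj}(n).
\end{equation}
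This proves the inequality in (i).

Identify $\Lambda$ with $\Z^\beta$, and let $u=u(j)$ be the class of $(m_e/j_e)_e$. It is the gradient of $\sum_em_e\log|j_e|$, whose Hessian is negative definite. So $j\mapsto u$ is a local diffeomorphism. If $j$ has a density, then $j$ is nowhere zero and $u_\beta\ne0$ almost surely. Moreover $x=(u_1,\dots,u_{\beta-1})/u_\beta$ has a density.

Write $U_xn=(z,n_\beta)$, so that $n=(n_\beta/u_\beta)u+(z,0)$. The vector $\delta$ does not depend on $A$. It is linear in $n$ and vanishes exactly on $\R u$. Hence
\[
q_{Aj}(n)=4\pi^2S(j)(j\cdot n)^2+A\,p_j(z),
\]
where $p_j$ is a positive definite form on $\R^{\beta-1}$. Since $j\cdot u=1$, we have $j\cdot n=n_\beta/u_\beta+O(|z|)$. Replacing $j\cdot n$ by $n_\beta/u_\beta$ is a shear, so it preserves the determinant. It changes $\sqrt{q_{Aj}(n)}$ by a factor $1+O(A^{-1/2})$, uniformly in $n$. Thus
\[
q_{Aj}(n)=(1+o(1))\,(\det q_j)^{1/\beta}A^{1-1/\beta}\,\big|g_j\,a_AU_xn\big|^2 .
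\]
Here $g_j\in SL_\beta(\R)$ is block diagonal and independent of $A$, and it can be chosen continuous in $j$ off a null set.

Conditionally on any event of positive probability concerning $j$, the vector $x$ still has a density. So $(j,a_AU_x\Z^\beta)$ converges in law to $(j,L)$, where $L$ is Haar-random and independent of $j$. The lattice $g_jL$ is again Haar-random, and the length of a shortest vector is continuous in the lattice. Together with \eqref{eq:gapq}, this proves (ii).

Finally, suppose that $\limsup_AR_A(j)<\gamma_\beta-\eps$ on a bounded set of flows of positive measure, for some $\eps>0$. For $j$ uniform on that set, $\mathbb P[R_A(j)>\gamma_\beta-\eps]\to0$. But the lattices whose shortest nonzero vector has squared length above $\gamma_\beta-\eps$ form a nonempty open set, which has positive Haar measure. This contradicts (ii) and completes the proof of (i).
\end{proof}

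\end{document}
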